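# A short proof of a learning result for continuous-time recurrent neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sontag proved that continuous-time recurrent tanh networks, fitted to measured output derivatives, generalize from a number of samples that is polynomial in the dimension of the network and logarithmic in the number of derivatives. We give a short, self-contained proof, which also lowers the constant from 640 to 24. The loss is read as the probability that the squared error exceeds a random threshold. The resulting sign patterns are counted with Lagrange multipliers and Khovanskii's Rolle argument. No estimates of connected components, pseudo-dimensions or covering numbers are needed.

*Keywords:* Recurrent neural networks; Sample complexity; Sign patterns

## 1. Introduction

The objects studied in this note are the control systems

$$\dot x=\sigma(Ax+Bu),\qquad y=Cx,\qquad x(0)=\xi, \tag{1}$$

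in which $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times1}$, $C\in\mathbb R^{1\times n}$, $\xi\in\mathbb R^n$, and $\sigma=\tanh$ acts on each coordinate. Such a system is called an *initialized net* of dimension $n$. We identify it with its parameter vector

$$\lambda=(A,B,C,\xi)\in\mathbb R^l,\qquad l=n^2+3n.$$

Sontag [11] bounded the amount of data needed in order to trust a net as a model of an unknown plant. His bound holds for every distribution of the data, with no restriction on the size of weights or inputs. Our aim is to prove it by more direct means.

### 1.1. The learning problem

An experiment consists of applying an input to the plant and recording derivatives at time zero. Its outcome is a pair $z=(\mu,\eta)\in\mathbb R^k\times\mathbb R^{k+1}$, where $\mu=(\mu_0,\dots,\mu_{k-1})$ lists the input derivatives and $\eta$ lists the output derivatives of orders $0,\dots,k$.

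Let $Y_\lambda(\mu)$ be the vector $(y(0),\dots,y^{(k)}(0))$ produced by the net $\lambda$ when $u^{(i)}(0)=\mu_i$ for $0\le i<k$. The squared error and the loss are

$$\varphi(\lambda,z)=\|Y_\lambda(\mu)-\eta\|^2,\qquad \operatorname{Loss}_\lambda[z]=\frac{\varphi(\lambda,z)}{1+\varphi(\lambda,z)}.$$

Let $P$ be any Borel probability measure on $\mathbb R^k\times\mathbb R^{k+1}$, and let $\mathbf z=(z_1,\dots,z_s)$ consist of independent draws from $P$. Write

$$\operatorname{EmpLoss}_\lambda[\mathbf z]=\frac1s\sum_{i=1}^s\operatorname{Loss}_\lambda[z_i],\qquad \operatorname{ExpLoss}_\lambda=\int \operatorname{Loss}_\lambda\,dP.$$

**Theorem 1** (Sontag [11]). *Let $n,k$ be positive integers, $\bar n=\max\{n,5\}$, and $\varepsilon,\delta\in(0,1)$. If*

$$s\ge\frac{640}{\varepsilon^2}\,(\bar n^6+\bar n^3\log_2k)\Bigl(4+\ln\frac1{\varepsilon\delta}\Bigr),$$

*then*

$$P^s\bigl(\,|\operatorname{EmpLoss}_\lambda[\mathbf z]-\operatorname{ExpLoss}_\lambda|<\varepsilon\ \text{ for all }\lambda\in\mathbb R^l\,\bigr)\ge1-\delta.$$

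Thus, however a net is chosen from the data, its training loss very probably predicts its expected loss to within $\varepsilon$. We will prove the theorem with 24 in place of 640.

The proof in [11] rests on two quoted theorems. The first is the VC dimension bound of Karpinski and Macintyre [7]; see also [1]. It starts from Khovanskii's count of roots of Pfaffian systems [8], passes to connected components of zero sets, and then, following Warren [13], to components of the complement of a union of hypersurfaces. The second is Haussler's theorem [6], which converts pseudo-dimension into covering numbers, and covering numbers into uniform convergence. The later paper [5] relies on the same pseudo-dimension estimate.

Here we go directly from roots to probabilities. The starting point is that $a/(1+a)$ is a distribution function, so the loss at $z_i$ is the probability that $\varphi(\lambda,z_i)$ exceeds a random threshold $\tau_i$. Giving each sample point its own threshold serves two purposes. It replaces real values by signs with no approximation error, which makes covering numbers unnecessary. It also puts the constraints in general position, so that each sign pattern can be recovered from a nondegenerate root of a Lagrange system involving at most $l$ sample points, together with the signs at those points. This makes component counting unnecessary.

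The individual devices are classical. Lemma 3 is a crude special case of Khovanskii's theorem, and the argument given for it is his; Lotz and Natarajan [9] give a self-contained account of the general case. Representing a set by its point nearest to a generic point is a form of the critical point method of real algebraic geometry [2]. Treating a real-valued loss through its level sets goes back to Vapnik and Chervonenkis (see [12]), and symmetrization by random signs is standard [4]. The contribution of this note is the short route obtained by combining them.

## 2. Proof of theorem

A solution of a square system of smooth equations is *regular* if the Jacobian matrix is invertible there. Besides calculus and elementary probability, we use three textbook facts.

- *Sard's theorem* [10]: the critical values of a smooth map between manifolds form a null set.
- A compact smooth one-dimensional manifold without boundary is a finite disjoint union of circles [10].
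- *Bézout's inequality* [3, Section 11.5]: a system of $N$ polynomial equations of degree at most $D$ in $N$ real unknowns has at most $D^N$ regular solutions.

### 2.1. Formulas for output derivatives

We say that a function of $x\in\mathbb R^m$ has *type* $(q,d)$ if it is a polynomial of degree at most $d$ in

$$x,\ \sigma(R_1(x)),\dots,\sigma(R_q(x)),$$

for some polynomials $R_j$ of degree at most 2. A vector-valued map has type $(q,d)$ if all its components do, with the same $R_j$. Since $\sigma'=1-\sigma^2$, the partial derivatives of a function of type $(q,d)$ have type $(q,d+2)$, with the same $R_j$.

**Lemma 2.** *The function $\varphi$ is continuous, and $\varphi(\cdot,z)$ has type $(n,6k-2)$ for each $z$.*

**Proof.** Put $\rho=\sigma(Ax+Bu)$ along a solution of (1). With $A_j$ and $B_j$ denoting $j$th rows,

$$\dot y=C\rho,\qquad \dot\rho_j=(1-\rho_j^2)(A_j\rho+B_j\dot u).$$

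The right sides have degrees 2 and 4 in $(A,B,C,\rho)$. By induction, for $i\ge1$ the derivative $y^{(i)}$ is a polynomial of degree at most $3i-1$ in these variables, whose coefficients are polynomials in $u',\dots,u^{(i-1)}$. At time zero, $y=C\xi$ and $\rho_j=\sigma(A_j\xi+B_j\mu_0)$. So $\lambda\mapsto Y_\lambda(\mu)$ has type $(n,3k-1)$, and both claims follow. $\square$

### 2.2. Counting estimates

We first count roots. The method is to trade the transcendental equations, one at a time, for polynomial ones.

**Lemma 3.** *Let $F:\mathbb R^m\to\mathbb R^m$ have type $(q,d)$ with $d\ge3$, and let $N\ge m+q+1$. Then $F(x)=0$ has at most $(4^Nd)^N$ regular solutions.*

**Proof.** We may assume that $N=m+q+1$. Take any finite number $M$ of regular solutions. Write $F(x)=Q(x,\sigma(R_1(x)),\dots,\sigma(R_q(x)))$ with $Q$ polynomial of degree at most $d$, and consider the following system in the $N$ unknowns $x,\rho_0,\dots,\rho_q$:

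$$\|x\|^2+\sum_{j=0}^q\rho_j^2=r^2,\qquad Q(x,\rho_1,\dots,\rho_q)=0,\qquad \rho_j-\sigma(R_j(x))=0\quad(1\le j\le q). \tag{2}$$

For large $r$, the chosen solutions lift to solutions of (2) with $\rho_0>0$. The lifts are regular: for a vector in the kernel of the Jacobian, the last two groups of equations give $DF\,dx=0$, hence $dx=0$ and $d\rho_1=\dots=d\rho_q=0$, and the first equation then gives $d\rho_0=0$.

Now suppose that a square system $H=c$ on $\mathbb R^N$ has at least $M$ regular solutions, that the first component of $H$ is the squared norm, and that each other component is either a polynomial or one of the functions $\rho_j-\sigma(R_j)$. Write $H=(G,h)$ and $c=(c',c'')$, where $h$ is of the latter kind. We will replace $h$ by a polynomial and retain at least $M$ regular solutions.

By the inverse function theorem, $M$ regular solutions survive any small enough change of $c$. By Sard's theorem we may therefore assume that $c$ is a regular value of $H$ and that $c'$ is a regular value of $G$. The curve $\Gamma=G^{-1}(c')$ is then smooth and compact, so it is a finite union of circles. The solutions of $H=c$ form a finite subset of $\Gamma$.

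Wherever an equation $\rho_j-\sigma(R_j)=c_j$ holds, the gradient of its left side equals

$$\nabla\rho_j-\bigl(1-(\rho_j-c_j)^2\bigr)\nabla R_j, \tag{3}$$

a polynomial vector of degree at most 3. Substitute (3) for each corresponding row of $DH$, and let $J$ be the determinant of the resulting matrix. Then $J$ is a polynomial that agrees with $\det DH$ at all solutions of $H=c$.

The identity $T\cdot a=\det\binom{DG}{a}$, for all row vectors $a$, defines a vector field $T$ that is tangent to $\Gamma$ and nowhere zero on it. The derivative of $h$ along $T$ is $\det DH$. As one goes around a circle of $\Gamma$, the function $h$ crosses the level $c''$ alternately upward and downward. Hence $J$ has opposite signs at consecutive solutions, and takes every value near zero on the open arc between them. There are as many such arcs as solutions. If $\gamma$ is a regular value of $J|_\Gamma$ close enough to zero, the system $(G,J)=(c',\gamma)$ therefore has at least $M$ regular solutions.

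After $q$ such steps, (2) has become a polynomial system. To bound its degrees, give each equation of (2) weight $d$, and give each new polynomial $J$ the total weight of the system from which it was formed. Expanding the determinant shows that $\deg J$ is at most this weight. The total weight starts at $Nd$ and at most doubles at each step. All final degrees are thus at most $2^qNd\le4^Nd$, and Bézout's inequality gives $M\le(4^Nd)^N$. $\square$

Given functions $\varphi_1,\dots,\varphi_s$ on $\mathbb R^l$ and thresholds $\tau\in\mathbb R^s$, define the set of *sign patterns*

$$V(\tau)=\bigl\{v\in\{-1,1\}^s:\ \text{some }\lambda\text{ satisfies }v_i(\varphi_i(\lambda)-\tau_i)>0\text{ for all }i\bigr\}.$$

**Lemma 4.** *Suppose that each $\varphi_i$ has type $(n,d)$, with polynomials $R_j$ that may depend on $i$, and let $N\ge(n+2)l+1$. Then, for Lebesgue-almost every $\tau$,*

$$|V(\tau)|\le(2s+1)^l\,\bigl(4^N(d+3)\bigr)^N.$$

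**Proof.** For $I\subseteq\{1,\dots,s\}$, put $\varphi_I=(\varphi_i)_{i\in I}$ and define a map of $\mathbb R^l\times\mathbb R^I$ into itself by

$$L_I(\lambda,w)=\Bigl(\lambda+\sum_{i\in I}w_i\nabla\varphi_i(\lambda),\ \varphi_I(\lambda)\Bigr).$$

By the theorems of Sard and Fubini, for almost every $\tau$ there is a point $p\in\mathbb R^l$ such that, for all $I$, $\tau_I$ is a regular value of $\varphi_I$ and $(p,\tau_I)$ is a regular value of $L_I$. Fix such $\tau$ and $p$.

Given $v\in V(\tau)$, choose a point $\lambda^*$ nearest to $p$ in the nonempty closed set

$$\{\lambda:\ v_i(\varphi_i(\lambda)-\tau_i)\ge0\text{ for all }i\},$$

and let $I=\{i:\varphi_i(\lambda^*)=\tau_i\}$. The gradients $\nabla\varphi_i(\lambda^*)$, $i\in I$, are linearly independent, so $|I|\le l$. The other inequalities are strict at $\lambda^*$, so $\lambda^*$ locally minimizes $\|\lambda-p\|^2$ subject to $\varphi_I=\tau_I$. The Lagrange multiplier rule gives a vector $w$ with

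$$L_I(\lambda^*,w)=(p,\tau_I). \tag{4}$$

The pattern $v$ is determined by $I$, $v_I$ and $\lambda^*$, because $v_i=\operatorname{sign}(\varphi_i(\lambda^*)-\tau_i)$ for $i\notin I$. There are at most $(2s+1)^l$ pairs $(I,v_I)$, since each can be written as a list of $l$ entries that are signed indices or blanks. For each $I$ with $|I|\le l$, the system (4) has type $(nl,d+3)$, has at most $2l$ unknowns, and has only regular solutions. By Lemma 3, there are at most $(4^N(d+3))^N$ possibilities for $\lambda^*$. $\square$

### 2.3. Uniform approximation of expected loss

From now on, $V(\tau)$ refers to the functions $\varphi_i=\varphi(\cdot,z_i)$ determined by a sample $\mathbf z$.

**Lemma 5.** *Suppose that, for every sample $\mathbf z$ of length $s$, $|V(\tau)|\le K$ for almost every $\tau$. Then*

$$P^s\bigl(\,|\operatorname{EmpLoss}_\lambda[\mathbf z]-\operatorname{ExpLoss}_\lambda|\ge\varepsilon\ \text{ for some }\lambda\,\bigr)\le2Ke^{-s\varepsilon^2/2}.$$

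**Proof.** All measurability requirements follow from continuity. The event above is a projection of a closed set, hence a countable union of compact sets; the suprema below can be restricted to rational $\lambda$; and $\{\tau:v\in V(\tau)\}$ is open for each $v$.

Put $g_\lambda=2\operatorname{Loss}_\lambda-1$, and fix $\mathbf z$ for the moment. Let $\tau_1,\dots,\tau_s$ be independent, with density $(1+t)^{-2}$ on $t>0$. Then $\Pr(\tau_i<a)=a/(1+a)$ for $a\ge0$, so

$$g_\lambda(z_i)=E_\tau\operatorname{sign}(\varphi_i(\lambda)-\tau_i).$$

For each fixed $\lambda$, the vector of these signs almost surely belongs to $V(\tau)$. Thus, for any $\omega\in\{-1,1\}^s$, Jensen's inequality gives

$$\exp\Bigl(\varepsilon\Bigl|\sum_i\omega_ig_\lambda(z_i)\Bigr|\Bigr)\le E_\tau\sum_{v\in V(\tau)}e^{\varepsilon|\omega\cdot v|}.$$

The right side does not depend on $\lambda$. For uniformly random $\omega$ and any fixed $v$,

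$$E_\omega e^{\varepsilon|\omega\cdot v|}\le2(\cosh\varepsilon)^s\le2e^{s\varepsilon^2/2}.$$

Therefore $W(\omega,\mathbf z)=\sup_\lambda|\sum_i\omega_ig_\lambda(z_i)|$ satisfies

$$E_\omega e^{\varepsilon W(\omega,\mathbf z)}\le2Ke^{s\varepsilon^2/2}. \tag{5}$$

Now let $\mathbf z,\mathbf z'$ be independent random samples, independent of $\omega$, and put

$$Z=s\sup_\lambda|\operatorname{EmpLoss}_\lambda[\mathbf z]-\operatorname{ExpLoss}_\lambda|.$$

Then

$$\begin{aligned}
Ee^{\varepsilon Z}&\le E\exp\Bigl(\frac\varepsilon2\sup_\lambda\Bigl|\sum_i\bigl(g_\lambda(z_i)-g_\lambda(z_i')\bigr)\Bigr|\Bigr)\\
&=E\exp\Bigl(\frac\varepsilon2\sup_\lambda\Bigl|\sum_i\omega_i\bigl(g_\lambda(z_i)-g_\lambda(z_i')\bigr)\Bigr|\Bigr)\ \le\ Ee^{\varepsilon W(\omega,\mathbf z)}.
\end{aligned}$$

The first step is Jensen's inequality in $\mathbf z'$. The second holds because exchanging $z_i$ with $z_i'$ preserves the joint distribution. The third uses the triangle inequality and $e^{(a+b)/2}\le(e^a+e^b)/2$. By Markov's inequality and (5),

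$$\Pr(Z\ge s\varepsilon)\le e^{-s\varepsilon^2}Ee^{\varepsilon Z}\le2Ke^{-s\varepsilon^2/2}.\qquad\square$$

### 2.4. Proof of Theorem 1

Take $N=3\bar n^3$. Since $\bar n\ge5$,

$$(n+2)l+1=n^3+5n^2+(6n+1)\le N.$$

By Lemmas 2 and 4, we may apply Lemma 5 with

$$K=(2s+1)^l\bigl(4^N(6k+1)\bigr)^N\le(21\cdot4^N sk)^N.$$

The inequality $a\le e^a$ gives $s\le(4N/\varepsilon^2)\,e^{s\varepsilon^2/(4N)}$. Also $168N\le2^N$, since $N\ge375$. The probability of failure is therefore at most

$$2Ke^{-s\varepsilon^2/2}\le\Bigl(\frac{168N\cdot4^Nk}{\varepsilon^2}\Bigr)^Ne^{-s\varepsilon^2/4}\le\Bigl(\frac{8^Nk}{\varepsilon^2}\Bigr)^Ne^{-s\varepsilon^2/4}.$$

As $9\ln8<19$, this is at most $\delta$ whenever

$$s\ge\frac4{\varepsilon^2}\Bigl(19\bar n^6+3\bar n^3\ln k+6\bar n^3\ln\frac1\varepsilon+\ln\frac1\delta\Bigr). \tag{6}$$

Put $X=\bar n^6+\bar n^3\log_2k$. The first two terms in the parentheses sum to at most $24X$, and the last two to at most $6X\ln(1/(\varepsilon\delta))$. So (6) holds as soon as

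$$s\ge\frac{24}{\varepsilon^2}\,X\Bigl(4+\ln\frac1{\varepsilon\delta}\Bigr).$$

This proves Theorem 1, with 24 in place of 640. $\square$

## 3. Some remarks

The proof leaves the exponent 6 of [11] unchanged, but shows where it arises. A Lagrange system involves $O(n^2)$ sample points, and hence $O(n^3)$ sigmoids. Removing each sigmoid may double the degree, and Bézout's inequality is then applied in $O(n^3)$ unknowns. The number of derivatives affects only the initial degree, which accounts for the logarithmic dependence on $k$.

### 3.1. More general models

The dynamics enter only through Lemma 2. For the systems $\dot x=Fx+\sigma(Ax+Bu)$, with $F$ an $n\times n$ matrix, which are also discussed in [11], there are $l=2n^2+3n$ parameters. Each differentiation of $y=Cx$ raises the degree in $(A,B,C,F,x,\rho)$ by at most 4. The squared error thus has type $(n,8k+4)$, and the same proof gives Theorem 1 with some absolute constant in front.

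### 3.2. Other losses

The normalization $a/(1+a)$ was used only as the distribution function of the thresholds. Consequently, condition (6) suffices for every loss $\Psi(\varphi)$ in which $\Psi$ is the distribution function of a probability density on $(0,\infty)$. Examples are $1-e^{-\varphi}$ and the truncated squared error $\min\{\varphi,1\}$.
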